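# Minimal Linear Parametrizations of the Reference-Dependent Q-Function for Linear-Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free tracking of arbitrary references can be based on a Q-function whose arguments include the next $N$ reference values. Its basis functions must be chosen before the system is known, and the existing parametrization uses order $N^2$ of them. This paper determines how far this number can be reduced in the linear-quadratic case. For systems of order $n\ge2$, we find the exact minimum for an error-free representation. We then consider one input and one tracked output, and admit a uniform error $0<\varepsilon\le1$ on references of unit discounted energy. For $4\le n\le N$, the least number of quadratic basis functions is $\min\{N^2,\,nN+n\sqrt N/\varepsilon\}$, up to a factor $O(\log^{3/2}N)$. For arbitrary basis functions and fixed $n\ge4$, it is $\min\{N^2,\,N+(N/\varepsilon)^{2/3}\}$, up to a factor $O(\log N)$. Thus nearly linear growth suffices down to $\varepsilon=N^{-1/2}$. Moreover, quadratic basis functions can be polynomially suboptimal although the Q-function is quadratic. The results concern representation rather than the convergence of a learning algorithm.

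**Keywords:** Adaptive Dynamic Programming, Optimal Tracking, Reinforcement Learning, Function Approximation, Kolmogorov Widths

## 1. Introduction

Reinforcement Learning yields optimal controllers without a system model by estimating a Q-function from data. In control applications, this function is usually a weighted sum of fixed basis functions [1, 2]. Their number is the size of the estimation problem, and a least-squares update of full rank needs at least as many samples.

Köpf, Westermann, Flad and Hohmann [3] extended this approach to references that no exo-system generates, by including a moving window of $N$ future reference values in the Q-function. Attempts to limit the complexity caused by such a window fall into two groups. The first exploits zeros in the exact solution. This reduces the number of weights in an example of [3] from 2701 to 146, but the growth remains quadratic in $N$. The second compresses the reference, either by restricting it to a parametrized family [4] or by weighting it with the help of the model [5].

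Neither group shows how many basis functions are needed if the reference is arbitrary and the system is unknown. Related work shows that value functions can lose structure present in the dynamics [6], and that random projections give small, uniformly accurate bases for certain finite decision problems [7]. We know of no lower bound for the Q-function of [3], and of no published subquadratic parametrization that is accurate for all systems and references.

We treat the question as one about Kolmogorov widths. The widths of unstructured matrix balls are well studied [8], and it is known that a width can decrease when the ambient space is enlarged [9]. Here the Bellman equation imposes a structure along matrix diagonals, which leads to different rates. The contributions are:

- The exact minimum number of basis functions for order $n\ge2$ and any numbers of inputs and tracked outputs (Theorem 1).
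- For one input, one tracked output and $4\le n\le N$, upper and lower bounds at every accuracy $0<\varepsilon\le1$ (Theorem 2). They match up to logarithms for quadratic bases, and also for arbitrary bases if $n$ is fixed.
- In the same setting with fixed $n$, a polynomial separation between quadratic and arbitrary bases (Corollary 1). For $n\le3$, a nearly linear number of quadratic functions already achieves any polynomially small error (Theorem 3).

Section 2 states the problem. Sections 3 and 4 treat exact and approximate parametrizations. Section 5 compares the results with [3], and Section 6 concludes. Technical proofs are in the appendices.

## 2. Problem Definition

Let
$$x_{j+1}=Ax_j+Bu_j,\qquad x_j\in\mathbb R^n,\quad u_j\in\mathbb R^m,$$
where $(A,B)$ is controllable but unknown. The state weight is $C^\top C$, where $C\in\mathbb R^{p\times n}$ has rank $p\ge1$. We call $p$ the number of tracked outputs. The input weight is $R\succ0$, and the discount factor is $\gamma\in(0,1)$.

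The reference values $r_0,\dots,r_N$ are given, with $N\ge2$, and $r_j=0$ for $j>N$. With $x_0=x$ and $u_0=u$, the Q-function of [3] is
$$Q_0=\lim_{K\to\infty}\ \min_{u_1,\dots,u_K}\ \frac12\sum_{j=0}^K\gamma^j\left(|C(x_j-r_j)|^2+u_j^\top Ru_j\right).\tag{1}$$

**Definition 1 (Accurate basis).** Let $\mathcal Z$ be the set of all $(x,u,r_0,\dots,r_N)$ with
$$|x|\le1,\qquad u^\top Ru\le1,\qquad \sum_{j=0}^N\gamma^j|Cr_j|^2\le1 .$$
A map $\phi:\mathcal Z\to\mathbb R^L$ is an *$\varepsilon$-accurate basis* if every controllable $(A,B)$ admits $w\in\mathbb R^L$ with $\sup_{\mathcal Z}|2Q_0-w^\top\phi|\le\varepsilon$. It is *quadratic* if its components are quadratic forms.

The basis may depend on all problem data except $(A,B)$. No regularity of $\phi$ and no bound on $w$ are assumed.

**Problem 1.** Find the least size $L(\varepsilon)$ of an $\varepsilon$-accurate basis and the least size $L_{\rm q}(\varepsilon)$ of a quadratic one.

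We normalize by setting $\rho_j=\gamma^{j/2}Cr_j$ and replacing $(A,B,u)$ with $(\sqrt\gamma A,\sqrt\gamma BR^{-1/2},R^{1/2}u)$. Then $q:=2Q_0$ is the optimal value for the undiscounted stage cost $|Cx_j-\rho_j|^2+|u_j|^2$. It depends on the reference only through $\rho$. By restricting to $r_j=\gamma^{-j/2}C^+\rho_j$, we may assume the same of $\phi$.

Throughout, $M=N-1$ and $y=(\rho_2,\dots,\rho_N)$. A matrix is *stable* if its spectral radius is below one. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3. Exact Parametrization of the Q-Function

We first write the solution in the form familiar from preview control [10].

**Lemma 1.** *Let $(A,B)$ be controllable or $A$ be stable. Let $P$ be the limit of the Riccati recursion started at zero, and put*
$$S=I+B^\top PB,\qquad A_c=A-BS^{-1}B^\top PA,\qquad k_j=CA_c^{j-1}BS^{-1/2}.$$
*With $\xi=Ax+Bu$ and $q_c=|Cx-\rho_0|^2+|u|^2+\sum_{j=1}^N|\rho_j|^2$,*
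$$q=q_c+\xi^\top P\xi-2\sum_{j=1}^N\rho_j^\top CA_c^{j-1}\xi-y^\top Xy.\tag{2}$$
*Here $X=TT^\top$, where $T$ is lower block triangular with $T_{it}=k_{i-t+1}$ for $1\le t\le i\le M$.*

*Proof.* The Riccati iterates increase and are bounded, since the system is stabilizable. As the reference vanishes after step $N$, (1) reduces to a finite problem with terminal cost $x_{N+1}^\top Px_{N+1}$. Completing the square backwards shows that the optimal cost from step $j$ is $x_j^\top Px_j-2x_j^\top s_j+c_j$, where $s_{N+1}=0$, $c_{N+1}=0$ and
$$s_j=C^\top\rho_j+A_c^\top s_{j+1},\qquad c_j=c_{j+1}+|\rho_j|^2-|S^{-1/2}B^\top s_{j+1}|^2 .$$
Solving these recursions and setting $x_1=\xi$ gives (2). ∎

In particular, $X$ has displacement structure in the sense of [11]. Reading blocks with an index zero as zero,
$$X_{ij}-X_{i-1,j-1}=k_ik_j^\top.\tag{3}$$

The next lemma allows stable test systems to be used without checking controllability.

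**Lemma 2.** *On the set of systems with stable $A$, the form $q$ depends continuously on $(A,B)$. For fixed stable $A$,*
$$P=P_0+O(\|B\|^2),\qquad P_0=\sum_{t\ge0}(A^\top)^tC^\top CA^t.$$
*An $\varepsilon$-accurate basis with $\varepsilon>0$ represents the form $q$ of each such system with error at most $2\varepsilon$.*

*Proof.* Let $\mathcal G$ map $(u_j)_{j\ge1}$ to $(Cx_j)_{j\ge1}$ for $x_1=0$, and let $h=(CA^{j-1}\xi-\rho_j)_{j\ge1}$. The operator $\mathcal G$ on $\ell^2$ and the vector $h\in\ell^2$ depend continuously on $(A,B)$. Taking a weak limit of the finite-horizon minimizers shows that the optimal cost from any $x_1=\xi$ is
$$\min_{v\in\ell^2}\left(\|\mathcal Gv+h\|^2+\|v\|^2\right)=\langle h,(I+\mathcal G\mathcal G^*)^{-1}h\rangle.\tag{4}$$
This proves the first two claims. The third follows because controllable pairs are dense. ∎

**Theorem 1 (Exact minimum).** *For $n\ge2$ and $N\ge2$,*
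$$L(0)=L_{\rm q}(0)=1+\binom{n+m+1}{2}+Np(n+m)+\binom{p(N-1)+1}{2}.\tag{5}$$

*Proof.* See Appendix A. ∎

**Note 1.** The term of order $N^2$ comes from $X$. This matrix does not affect the minimizing control, but it is needed to satisfy the Bellman equation. Indeed, adding a function $g(r_0,\dots,r_N)$ to $Q_0$ produces the temporal difference error $\gamma g(r_1,\dots,r_N,0)-g(r_0,\dots,r_N)$, which vanishes identically only for $g=0$.

## 4. Approximate Parametrization of the Q-Function

In this section, $m=p=1$ and $0<\varepsilon\le1$. We first describe which matrices $X$ occur. The argument uses the known link between optimal control and normalized coprime factors [12].

**Lemma 3.** *(a) For every controllable system, $\sum_{j\ge1}k_j^2\le1$ and $\sum_{j\ge1}jk_j^2\le n$. Furthermore,*
$$\sum_{j\ge1}k_jz^{j-1}=\frac{\pi(z)}{\prod_{l=1}^n(1-\lambda_lz)},\qquad \deg\pi<n,\quad|\lambda_l|<1,\tag{6}$$
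*where the list of the $\lambda_l$ is closed under conjugation.*

*(b) Let $\kappa=\pi/\psi$, with real polynomials of degree at most $n$. Suppose that $\pi(0)=0$, that $\psi$ has no zero in $|z|\le1$, and that $|\kappa|<1$ on $|z|=1$. Then some system with stable $A\in\mathbb R^{n\times n}$ has the matrix $X$ obtained by inserting the Taylor coefficients of $\kappa$ for the $k_j$ in (3).*

*Proof.* (a) For $x=0$, $u=0$ and $\rho_0=\rho_1=0$, (2) reads
$$q=y^\top(I-X)y.\tag{7}$$
Since $q\ge0$, the matrix $T$ is a contraction for every $N$. Its first column gives the first bound.

Each finite Hankel matrix $(k_{i+j-1})$ is, up to column order, a submatrix of such a $T$. It is therefore a contraction of rank at most $n$, and its squared Frobenius norm is at most $n$. This gives the second bound.

Cramer's rule yields (6) with the eigenvalues of $A_c$. As $k\in\ell^2$, every factor with $|\lambda_l|\ge1$ cancels and can be replaced by one with $\lambda_l=0$.

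(b) By the Fejér–Riesz theorem, $|\psi|^2-|\pi|^2=|\psi_1|^2$ on the unit circle for a real polynomial $\psi_1$ of degree at most $n$ without zeros in $|z|\le1$. Realize $\pi/\psi_1=\sum_{j\ge1}CA^{j-1}Bz^j$ in observer form with stable $A$. A change of coordinates produces the prescribed $C$.

Identify $\ell^2$ with the Hardy space $H^2$. In the situation of (7), $h=-y(z)$ with $y(z)=\sum_{i=1}^My_iz^i$. The substitution $v=(\psi_1/\psi)f$ is a bijection of $H^2$. It turns the objective in (4) into
$$\|f\|^2-2\langle\kappa f,y\rangle+|y|^2 .$$
The minimum is $|y|^2-|T^\top y|^2$, with $T$ formed from $\kappa$. Comparison with (7) proves the claim. ∎

### 4.1. Construction of Small Bases

We keep $q_c$ and all monomials in the second and third terms of (2). For $n\le N$, these are $O(nN)$ functions. It remains to approximate $y^\top Xy$ for $|y|\le1$.

The first step approximates $X$ by a matrix that is piecewise constant along its diagonals. To describe the remainder, let $W(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|\langle g,t\rangle|$, where $g$ is a standard Gaussian vector. Associate with each controllable system the vector
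$$a=\big(\sqrt{ij}\,k_ik_j\big)_{1\le j\le i\le M},$$
and let $\mathcal A$ be the set of these vectors.

**Lemma 4.** *Let $n\le N$ and $0<\eta\le1$. There are a space $\mathcal V$ of quadratic forms with $\dim\mathcal V\lesssim\eta^{-1}N\log N$ and a vector $b(y)$ of quadratic forms, both independent of the system, such that*
$$y^\top Xy-\langle a,b(y)\rangle\in\mathcal V .$$
*With $\mathcal B=\{b(y):|y|\le1\}$,*
$$\sup_{\mathcal A}|a|\le n,\qquad W(\mathcal A)\lesssim n^{3/2}\sqrt{\log N},\qquad \sup_{\mathcal B}|b|\le2\eta,\qquad W(\mathcal B)\lesssim\sqrt\eta\,\log N .$$

*Proof.* See Appendix B. ∎

The second step uses the low $M^*$ estimate ([13]; see also [14, Section 9.4]). It states that for every symmetric compact convex set $\mathcal K\subset\mathbb R^D$ and integer $s\ge1$, there is a subspace $\mathcal S$ of dimension at most $s$ such that $|t|\lesssim W(\mathcal K)/\sqrt s$ for all $t\in\mathcal K\cap\mathcal S^\perp$. We need its standard dual form.

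**Lemma 5.** *For every bounded $\mathcal T\subset\mathbb R^D$ and integer $s\ge1$, there is a subspace $\mathcal S$ of dimension at most $s$ such that every $v\in\mathbb R^D$ admits $v'\in\mathcal S$ with*
$$\sup_{t\in\mathcal T}|\langle v-v',t\rangle|\lesssim |v|\,W(\mathcal T)/\sqrt s .$$

*Proof.* Apply the estimate to the closed convex hull $\mathcal K$ of $\mathcal T\cup-\mathcal T$. By the minimax theorem,
$$\min_{v'\in\mathcal S}\max_{t\in\mathcal K}\langle v-v',t\rangle=\max_{t\in\mathcal K\cap\mathcal S^\perp}\langle v,t\rangle .\qquad∎$$

Either factor of $\langle a,b(y)\rangle$ can be compressed in this way. Compressing $a$ keeps the basis quadratic, while compressing $b(y)$ in general does not.

**Lemma 6.** *For $n\le N$,*
$$L_{\rm q}(\varepsilon)\lesssim\big(nN+n\sqrt N/\varepsilon\big)\log^{3/2}N,\qquad L(\varepsilon)\lesssim\big(nN+n(N/\varepsilon)^{2/3}\big)\log N .$$

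*Proof.* In both cases, we use the $O(nN)$ functions kept above, a basis of $\mathcal V$, and at most $s$ further functions.

First apply Lemma 5 with $\mathcal T=\mathcal B$ and $v=a$. Let $(o_l)$ be an orthonormal basis of $\mathcal S$. The quadratic forms $\langle o_l,b(y)\rangle$, with weights $\langle o_l,a'\rangle$, represent $\langle a,b(y)\rangle$ with error $\lesssim n\sqrt{\eta/s}\,\log N$. Hence
$$L_{\rm q}(\varepsilon)\lesssim nN+\frac{N\log N}{\eta}+\frac{n^2\eta\log^2N}{\varepsilon^2}.$$
Choose $\eta=\min\{1,\ \varepsilon\sqrt N/(n\sqrt{\log N})\}$. The last term is then at most the second, and the first claim follows.

Next apply Lemma 5 with $\mathcal T=\mathcal A$ and $v=b(y)$, separately for each $y$. The resulting $b'(y)$ does not depend on the system. With $(o_l)$ spanning the new subspace, the functions $\langle o_l,b'(y)\rangle$ and the weights $\langle o_l,a\rangle$ give an error $\lesssim\eta n^{3/2}\sqrt{(\log N)/s}$. Hence
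$$L(\varepsilon)\lesssim nN+\frac{N\log N}{\eta}+\frac{n^3\eta^2\log N}{\varepsilon^2}.$$
Choose $\eta=\min\{1,\ (N\varepsilon^2)^{1/3}/n\}$ and conclude in the same way. ∎

**Note 2.** Both constructions represent all terms containing $x$ or $u$ exactly. The minimizer of the approximate Q-function is therefore exactly the optimal control.

### 4.2. Lower Bounds

The lower bounds use a classical averaging principle (cf. [15]).

**Lemma 7.** *Let a random vector $v\in\mathbb R^D$ satisfy $\mathbb Evv^\top=(\sigma^2/D)I$. If every realization lies within distance $\delta$ of a fixed subspace of dimension at most $D/2$, then $\delta^2\ge\sigma^2/2$.*

*Proof.* The mean squared distance to a subspace of dimension $L$ is $\sigma^2(1-L/D)$. ∎

Our test systems consist of lightly damped oscillators. On a grid of order $N$ frequencies, there are order $Nd$ pairs at distance $O(d)$. The interaction of each such pair can be read off from $X$ by a functional that amplifies errors by only $O(d)$. An accurate basis must therefore account for a constant fraction of these interactions. Two oscillators require $n\ge4$.

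**Lemma 8.** *For $4\le n\le N$,*

*(a) $L(\varepsilon)\gtrsim nN$;*

*(b) $L_{\rm q}(\varepsilon)\gtrsim\min\{N^2,\ n\sqrt N/\varepsilon\}$ and $L(\varepsilon)\gtrsim\min\{N^2,\ (nN/\varepsilon)^{2/3}\}$.*

*Proof.* See Appendix C. ∎

### 4.3. Optimal Number of Basis Functions

We can now state the main result.

**Theorem 2 (Size versus accuracy).** *Let $m=p=1$, $4\le n\le N$ and $0<\varepsilon\le1$. Then*
$$\min\Big\{N^2,\ nN+\frac{n\sqrt N}{\varepsilon}\Big\}\ \lesssim\ L_{\rm q}(\varepsilon)\ \lesssim\ \min\Big\{N^2,\ nN+\frac{n\sqrt N}{\varepsilon}\Big\}\log^{3/2}N$$
*and*
$$\min\Big\{N^2,\ nN+\Big(\frac{nN}{\varepsilon}\Big)^{2/3}\Big\}\ \lesssim\ L(\varepsilon)\ \lesssim\ \min\Big\{N^2,\ nN+n\Big(\frac N\varepsilon\Big)^{2/3}\Big\}\log N .$$
*The constants do not depend on $n,N,\varepsilon,C,R$ or $\gamma$.*

*Proof.* Theorem 1 gives $L(\varepsilon)\le L_{\rm q}(\varepsilon)\le L_{\rm q}(0)\lesssim N^2$. Combine this with Lemmas 6 and 8. ∎

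**Corollary 1.** *Let $m=p=1$, fix $n\ge4$, and put $\varepsilon=N^{-3/2}$. As $N\to\infty$, every $\varepsilon$-accurate quadratic basis has $\Omega(N^2)$ elements, whereas an $\varepsilon$-accurate basis with $O(N^{5/3}\log N)$ elements exists.*

**Note 3.** Polynomials of a fixed degree $\ell\ge2$ cannot achieve this saving. For $z\in\mathcal Z$, the error of such a basis at $z\sin\theta$ is a trigonometric polynomial in $\theta$ of degree at most $\ell$. By Bernstein's inequality, its second derivative at $\theta=0$ is at most $\ell^2\varepsilon$ in modulus. Thus the quadratic parts of the basis functions form an $(\ell^2\varepsilon/2)$-accurate quadratic basis.

The assumption $n\ge4$ cannot be dropped.

**Theorem 3 (Low orders).** *Let $m=p=1$, $n\le3\le N$ and $0<\varepsilon\le1$. Then $L_{\rm q}(\varepsilon)\lesssim N\log N\,\log(N/\varepsilon)$.*

*Proof.* See Appendix D. ∎

## 5. Results

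### 5.1. Comparison with the Existing Parametrization

Suppose that the state weight has exactly $n-p$ zero rows. The count in [3, Lemma 3] then exceeds (5) by
$$\tfrac32p(p+1)+\tfrac12m(m-1)-1,$$
independently of $N$ and $n$. Both examples of [3] have $m=p=1$ and $N=10$, with $n=2$ and $n=6$. They use 84 and 146 weights, and the exact minima are 82 and 144.

Substantial savings therefore require a positive error. Table 1 lists the growth rates that follow from Theorem 2.

**Table 1.** Least basis size for $m=p=1$ and fixed $n\ge4$, up to logarithmic factors in $N$.

| accuracy | quadratic basis | arbitrary basis |
|---|---|---|
| $N^{-1/2}\le\varepsilon\le1$ | $N$ | $N$ |
| $N^{-3/2}\le\varepsilon\le N^{-1/2}$ | $\sqrt N/\varepsilon$ | $(N/\varepsilon)^{2/3}$ |
| $N^{-2}\le\varepsilon\le N^{-3/2}$ | $N^2$ | $(N/\varepsilon)^{2/3}$ |
| $\varepsilon\le N^{-2}$ | $N^2$ | $N^2$ |

### 5.2. Discussion

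A direct use of known matrix widths gives much less. By (3) and the proof of Lemma 3, $X$ is a Toeplitz matrix minus a contraction of rank at most $n$. The Carl–Defant estimate [8, Eq. (1)] then yields $O(nN/\varepsilon^2)$ basis functions. At $\varepsilon=N^{-1/2}$ this saves nothing, whereas Theorem 2 is still nearly linear in $N$.

Definition 1 measures references by their discounted energy, as the cost does. If $N\le1/(1-\gamma)$, as in the examples of [3], this differs from the undiscounted energy by a factor of at most four.

The lower bounds concern parametrizations that are linear in the weights. A model $(A,B)$ describes $Q_0$ nonlinearly with $n(n+m)$ numbers. The upper bounds are existence results with unoptimized constants, and we claim no saving at $N=10$. We also do not show that the smaller spaces contain the iterates of value iteration, so the convergence proof of [3] does not automatically carry over. For arbitrary bases and growing $n$, a factor of at most $n^{1/3}\log N$ remains between our bounds.

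## 6. Conclusion

We determined the exact number of basis functions required by the reference-dependent Q-function for systems of order at least two. For one input and one tracked output, the count of [3] can be lowered by only two. In that setting and for $4\le n\le N$, an error of $N^{-1/2}$ reduces the requirement to $nN$ up to logarithms. For fixed $n\ge4$, we obtained the whole trade-off between size and accuracy up to logarithms, and its exponents differ between quadratic and arbitrary bases.

## Appendix A. Proof of Theorem 1

By (2), $q$ is a combination of $q_c$ and three groups of monomials: those quadratic in $(x,u)$, those bilinear in $(x,u)$ and $(\rho_1,\dots,\rho_N)$, and those quadratic in $y$. Their total number is (5), which proves the upper bound. They are linearly independent on $\mathcal Z$, since only $q_c$ involves $\rho_0$.

We show that their coefficients are linearly independent functions of $(A,B)$. The forms $q$ then span a space of dimension (5), which the span of any exact basis must contain.

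Let $F=[A\ B]$. By (3), $X$ and $(k_ik_j^\top)$ are related by a linear bijection. A linear relation among the coefficients therefore has the form
$$\alpha+\langle\Lambda,F^\top PF\rangle+\sum_{j=1}^N\langle\Gamma_j,CA_c^{j-1}F\rangle+\sum_{i,j=1}^M\langle\Omega_{ij},k_ik_j^\top\rangle=0,$$
with symmetric $\Lambda$ and $\Omega$. By continuity, it extends from controllable pairs to all pairs with stable $A$. Partition $\Lambda$ and $\Gamma_j=[\Gamma_j^x\ \Gamma_j^u]$ according to $(x,u)$.

Take $A=\lambda vf^\top$ and $B=t\,vh^\top$, where $f^\top v=1$ and $|\lambda|<1$. As $t\to0$, Lemma 2 gives
$$P=P_0+O(t^2),\qquad A_c=A+O(t^2),\qquad S=I+O(t^2).$$
Also $v^\top P_0v=|Cv|^2/(1-\lambda^2)$.

*Order $t^0$.* We obtain
$$\alpha+\frac{\lambda^2|Cv|^2}{1-\lambda^2}f^\top\Lambda_{xx}f+\sum_{j=1}^N\lambda^j(Cv)^\top\Gamma_j^xf=0 .$$
The functions of $\lambda$ that occur are linearly independent, so each coefficient vanishes. By scaling and continuity, this holds for all $v$ and $f$. Since $C$ is onto, $\alpha=0$, $\Lambda_{xx}=0$ and $\Gamma_j^x=0$.

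*Order $t^1$.* The remaining terms give
$$\frac{2\lambda|Cv|^2}{1-\lambda^2}f^\top\Lambda_{xu}h+\sum_{j=1}^N\lambda^{j-1}(Cv)^\top\Gamma_j^uh=0 .$$
In the same way, $\Lambda_{xu}=0$ and $\Gamma_j^u=0$.

*Order $t^2$.* Now $|Cv|^2h^\top\Lambda_{uu}h/(1-\lambda^2)$ equals a polynomial in $\lambda$, so $\Lambda_{uu}=0$.

Only $\Omega$ remains. Since $n\ge2$, we can take independent $v_1,v_2$ and a stable $A$ with $Av_l=\lambda_lv_l$, for any $\lambda_1,\lambda_2\in(-1,1)$. Let $B=t(v_1\pm v_2)h^\top$ with $|h|=1$, and put $\zeta_l=(\lambda_l^{j-1}Cv_l)_{j=1}^M$. The terms of order $t^2$ give
$$(\zeta_1\pm\zeta_2)^\top\Omega(\zeta_1\pm\zeta_2)=0.$$
Hence $\zeta_1^\top\Omega\zeta_2=0$, and by continuity this holds for all $v_1,v_2$. Vectors of the form $\zeta_l$ span $\mathbb R^{pM}$ by the Vandermonde determinant. Thus $\Omega=0$. ∎

## Appendix B. Proof of Lemma 4

*Splitting.* Partition $[1,\infty)$ into the intervals $[(1+\eta)^h,(1+\eta)^{h+1})$, $h\ge0$. Only $O(\eta^{-1}\log N)$ of them meet $[1,M]$. Let $j^-$ be the least integer in the interval containing $j$, so that $0\le j-j^-<\eta j^-$.

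For an array $v=(v_{ij})_{j\le i}$, define a symmetric matrix $\mathcal E(v)$ by
$$\mathcal E(v)_{ij}=\sum_{l=j^-+1}^{j}\frac{v_{l+i-j,\,l}}{\sqrt{(l+i-j)\,l}},\qquad i\ge j.\tag{B.1}$$
By (3), $X_{ij}-\mathcal E(a)_{ij}=X_{j^-+i-j,\,j^-}$, which depends only on $i-j$ and $j^-$. Let $\mathcal V$ consist of the forms of all symmetric matrices with this property. Its dimension is $O(\eta^{-1}N\log N)$. Define $b(y)$ by $\langle v,b(y)\rangle=y^\top\mathcal E(v)y$.

*The set $\mathcal B$.* The map (B.1) splits into blocks, one for each diagonal and interval. Each block is a square matrix of size at most $\eta j^-$ with entries in $[0,1/j^-]$, so its norm is at most $\eta$. Thus $\|\mathcal E(v)\|_F\le2\eta|v|$, and $|b(y)|\le2\eta$ for $|y|\le1$.

Let $Z$ be the lower triangular part of $\mathcal E(g)$, including the diagonal. Then
$$W(\mathcal B)=\mathbb E\|\mathcal E(g)\|\le3\,\mathbb E\|Z\|.$$
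The sum (B.1) has at most $\eta j$ terms, each with $l\ge j/2$ and $l+i-j\ge i/2$. Hence $\mathbb EZ_{ij}^2\le4\eta/i$.

Entries on different diagonals are independent. Therefore $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ are diagonal, with entries at most $4\eta(1+\log N)$. Every centered Gaussian $M\times M$ matrix satisfies [16, Theorem 4.1.1]
$$\mathbb E\|Z\|\le\sqrt{2\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}\log(2M)} .$$
This gives $W(\mathcal B)\lesssim\sqrt\eta\log N$.

*The set $\mathcal A$.* Lemma 3 gives $|a|\le\sum_jjk_j^2\le n$. Expand (6) in the orthonormal Takenaka–Malmquist basis (see [17]):
$$\sum_{j\ge1}k_jz^{j-1}=\sum_{l=1}^nc_l\,\frac{\sqrt{1-|\lambda_l|^2}}{1-\lambda_lz}\prod_{i<l}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad\sum_l|c_l|^2\le1.\tag{B.2}$$

Suppose that each $c_l$ and $\lambda_l$ moves by at most $\delta\le1$ within these constraints. The factors in (B.2) have Taylor coefficients of the forms $\sqrt{1-|\lambda|^2}\lambda^j$, $-\bar\lambda$ and $(1-|\lambda|^2)\lambda^{j-1}$. Each of the first $N$ coefficients therefore moves by at most $2N\sqrt\delta$.

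On the first $N$ coefficients, each Blaschke factor acts as a triangular Toeplitz contraction, which moves by at most $2N^2\sqrt\delta$ in norm. The coefficient vector of the remaining factor has norm at most one and obeys the same perturbation bound. Telescoping the products and using $n\le N$, we find that $k=(k_1,\dots,k_M)$ and its perturbation $k'$ satisfy
$$|k-k'|\le2n^2N^2\sqrt\delta+n\delta\le3N^4\sqrt\delta.\tag{B.3}$$
Consequently $|a-a'|\le2N|k-k'|\le6N^5\sqrt\delta$.

Take $\delta=N^{-12}$. Partition the range of each of the $2n$ complex parameters into cells of diameter at most $\delta$, and pick one system from each occupied product cell. This yields a $6/N$-net of $\mathcal A$ with $\exp(O(n\log N))$ elements. The standard bound for a finite Gaussian maximum, together with $\mathbb E|g|\le N$, gives $W(\mathcal A)\lesssim n\sqrt{n\log N}$. ∎

## Appendix C. Proof of Lemma 8

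Fix an $\varepsilon$-accurate basis of size $L$. By Lemma 2, it has error at most $2\varepsilon$ for every stable system.

**Part (a).** Rotate the coordinates so that $C=|C|e_1^\top$. Put $\lambda=1-1/N$, $\mu=8\sqrt n/|C|$ and $\theta_\alpha=2\pi\alpha/N$. There are $D=(n-1)\lfloor(N-1)/2\rfloor$ pairs $(i,\alpha)$ with $2\le i\le n$ and $1\le\alpha<N/2$. For each pair, let $B=0$ and let $A$ vanish except for the principal block
$$\lambda\begin{bmatrix}\cos\theta_\alpha&\mu\sin\theta_\alpha\\-\mu^{-1}\sin\theta_\alpha&\cos\theta_\alpha\end{bmatrix}$$
in the coordinates $1$ and $i$.

For a second pair $(i',\alpha')$, put $\rho_j=\lambda^{-j}\sin(j\theta_{\alpha'})/(4\sqrt N)$ for $0\le j\le N$. Then $|\rho|\le1$, since $\lambda^{-N}\le4$. By (2) and the orthogonality of the sines,
$$q(e_{i'},0,-\rho)-q(e_{i'},0,\rho)=4\sum_{j=1}^N\rho_jCA^je_{i'}=4\sqrt{nN}\;\mathbf 1_{(i,\alpha)=(i',\alpha')} .$$

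Applying these $D$ differences to the basis functions gives $L$ fixed vectors in $\mathbb R^D$. Each coordinate vector, multiplied by $4\sqrt{nN}$, has squared distance at most $16\varepsilon^2D<8nN$ from their span. Lemma 7, for a uniformly chosen pair, gives $L>D/2\gtrsim nN$.

**Part (b).** For $N<20$, the claim follows from (a). Otherwise put
$$\tau=\lfloor M/3\rfloor,\qquad\lambda=1-1/\tau,\qquad\omega=\exp(2\pi\mathrm i/\tau).$$
Let $(\nu,s)=(1,1)$ if $n<8$, and $(\nu,s)=(2,\lfloor n/8\rfloor)$ otherwise. Then $4s\nu\le n\le16s$.

*Step 1: Test systems.* The envelope $h_t=\tau^{-\nu}t^{\nu-1}\lambda^t$, $t\ge1$, has the generating function $\lambda z/(\tau(1-\lambda z))^\nu$. Its modulus at $z=e^{\mathrm i\varphi}$ is $\lesssim(1+\tau|\varphi|)^{-\nu}$ for $|\varphi|\le\pi$.

Let $\sigma_\alpha\in\{0,\pm1\}$, $1\le\alpha<\tau/2$, have exactly $2s$ nonzero entries. Define
$$k_t=c\,h_t\sum_\alpha\sigma_\alpha(\omega^{\alpha t}+\omega^{-\alpha t}).$$
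The function $\kappa(z)=\sum_{t\ge1}k_tz^t$ is real rational of degree at most $4s\nu\le n$, and it has no poles in $|z|\le1$.

On the unit circle, $|\kappa|\lesssim c$. For $\nu=1$, this holds because there are four bounded terms. For $\nu=2$, it holds because the frequencies are at least $2\pi/\tau$ apart and $\sum_j(1+|j|)^{-2}<\infty$. Fix an absolute $c>0$ with $|\kappa|\le1/2$. By Lemma 3(b), some stable system has a matrix $X$ satisfying (3) with this sequence.

*Step 2: Test functionals.* The window $\chi_t=\tau^{-2}\max\{0,\tau-|t-2\tau|\}$ has mass $1/\tau$ on each residue class modulo $\tau$. With $g_t=\chi_t/h_t$, it follows that
$$\sum_tk_tg_t\omega^{\pm\alpha t}=c\,\sigma_\alpha,\qquad1\le\alpha<\tau/2.\tag{C.1}$$
On $[\tau,3\tau]$, we have $h_t\ge1/(64\tau)$ and $|h_t/h_{t+1}-1|\lesssim1/\tau$. Hence $|g_t|\lesssim1$ and $|g_{t+1}-g_t|\lesssim1/\tau$ for all $t$.

For real symmetric $H$, define $\ell_{\alpha\beta}(H)=\operatorname{Re}\sum_{i,j}Y_{ij}^{\alpha\beta}H_{ij}$, where
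$$Y^{\alpha\beta}_{ij}=\omega^{\alpha i-\beta j}\big(g_ig_j-\omega^{\alpha-\beta}g_{i+1}g_{j+1}\big).$$
This matrix is supported in $[\tau,3\tau-1]^2$. A shift of the summation indices gives
$$\ell_{\alpha\beta}(H)=\operatorname{Re}\sum_{i,j}(H_{ij}-H_{i-1,j-1})\,g_ig_j\,\omega^{\alpha i-\beta j}.$$
Therefore, by (3) and (C.1),
$$\ell_{\alpha\beta}(I-X)=-c^2\sigma_\alpha\sigma_\beta.\tag{C.2}$$

*Step 3: Random choice of the system.* Let $d$ be an integer with $s\le d\le(\tau-1)/4$. Choose $J=\lfloor(\tau-1)/(4d)\rfloor$ disjoint groups of $2d$ consecutive integers in $[1,\tau/2)$. Let $\mathcal P$ contain the pairs $(\alpha,\beta)$ with $\alpha$ in the first half and $\beta$ in the second half of the same group. Its size $D=Jd^2$ satisfies $Nd\lesssim D\le Nd$.

Choose a group uniformly, and then a uniform $s$-subset of each half. Give $\sigma$ independent random signs on these subsets, and set it to zero elsewhere. The vector $v=(\sigma_\alpha\sigma_\beta)_{(\alpha,\beta)\in\mathcal P}$ satisfies
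$$\mathbb Evv^\top=(s^2/D)I.\tag{C.3}$$

*Step 4: Error amplification.* For $(\alpha,\beta)\in\mathcal P$, write
$$Y^{\alpha\beta}_{ij}=\omega^{\alpha i-\beta j}\big(U_{ij}+(1-\omega^{\alpha-\beta})V_{ij}\big),$$
where $V_{ij}=g_{i+1}g_{j+1}$ and $U_{ij}=g_ig_j-V_{ij}$. We have $|U_{ij}|\lesssim1/\tau$, $|V_{ij}|\lesssim1$ and $|1-\omega^{\alpha-\beta}|\lesssim d/\tau$. From now on, restrict $q$ and the basis to the arguments used in (7).

Suppose first that the basis is quadratic. For any $F$ supported in $[\tau,3\tau-1]^2$, folding modulo $\tau$ and Parseval's identity give
$$\sum_{\alpha,\beta\bmod\tau}\Big|\sum_{i,j}F_{ij}\omega^{\alpha i-\beta j}\Big|^2\le4\tau^2\|F\|_F^2 .$$
Applying this to $F_{ij}=U_{ij}H_{ij}$ and $F_{ij}=V_{ij}H_{ij}$ yields
$$\sum_{\mathcal P}\ell_{\alpha\beta}(H)^2\lesssim d^2\|H\|_F^2.$$
The approximation error is a form $y^\top Hy$ with $\|H\|\le2\varepsilon$, so $\|H\|_F\le2\varepsilon\sqrt N$. By (C.2), each $v$ lies within distance $O(\varepsilon\sqrt N\,d)$ of the span of the $L$ vectors obtained by applying the functionals to the basis.

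Now let the basis be arbitrary. The matrix $Y^{\alpha\beta}$ has rank at most two and Frobenius norm $O(d)$. The symmetric part of its real part has rank at most eight. Its spectral decomposition gives
$$\ell_{\alpha\beta}(H)=\sum_l\mu_l\,y_l^\top Hy_l,\qquad|y_l|=1,\quad\sum_l|\mu_l|\lesssim d,$$
where $\mu_l$ and $y_l$ do not depend on $H$. This combination of point evaluations can be applied to any function of $y$, and in particular to the basis functions. By (C.2), each $v$ is then approximated from a fixed span of $L$ vectors with error $O(\varepsilon d)$ per coordinate. The Euclidean error is $O(\varepsilon\sqrt N\,d^{3/2})$.

*Step 5: Choice of $d$.* If $L\le D/2$, Lemma 7 and (C.3) force $n\lesssim\varepsilon\sqrt N\,d$ in the quadratic case, and $n\lesssim\varepsilon\sqrt N\,d^{3/2}$ in general. Put, respectively,
$$d_*=c'\,\frac{n}{\varepsilon\sqrt N}\qquad\text{or}\qquad d_*=c'\Big(\frac{n}{\varepsilon\sqrt N}\Big)^{2/3},$$
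with an absolute $c'>0$ so small that the corresponding inequality fails for all $d\le d_*$.

Take $d=\lfloor\min\{d_*,(\tau-1)/4\}\rfloor$. If $d\ge s$, then $L>D/2\gtrsim N\min\{d_*,N\}$. If $d<s$, then $N\min\{d_*,N\}\lesssim nN$, and the same bound follows from (a). Substituting $d_*$ proves (b). ∎

## Appendix D. Proof of Theorem 3

Use (B.2) with three parameters $\lambda_l$, adding zeros if necessary. Either all three are real, or one is real and the other two are conjugate.

Let $\delta=(\varepsilon/(12N^5))^2$. Multiply the $\lambda_l$ by $1-\delta/2$, and then move each by at most $\delta/4$, preserving this pattern, so that their mutual distances are $\gtrsim\delta$. Keep the $c_l$. By (B.3), the resulting complex sequence $k'$ satisfies
$$\|kk^\top-\operatorname{Re}(k'k'^\top)\|_F\le\varepsilon/(2N).$$
It obeys a linear recurrence whose characteristic roots are the three new $\lambda_l$, and its terms have modulus at most one. Inverting a $3\times3$ Vandermonde matrix gives $k'_j=\sum_l\alpha_l\lambda_l^{j-1}$ with $|\alpha_l|\lesssim\delta^{-2}$.

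Thus $k'k'^\top$ is a combination of the nine matrices $(\lambda_l^{i-1}\lambda_{l'}^{j-1})_{ij}$, with coefficients $O(\delta^{-4})$. For $i\ge j$, each of them has one of the forms
$$f(i)\mu^{j-1},\qquad\mu^{i-1}f(j),\qquad f(i-j)\mu^{j-1},\qquad f(i+j),\tag{D.1}$$
with $|f|\le1$ and $\mu\in[-1,1]$. The third form covers a conjugate pair, with $\mu=|\lambda_l|^2$.

For $0<\mu\le1$, the function $t\mapsto\mu^t$ is analytic and bounded by one in $\operatorname{Re}t>0$. By Cauchy's estimate, its Taylor polynomial of degree less than $\ell$ at the midpoint of $[2^h,2^{h+1}]$ has error at most $2\cdot3^{-\ell}$ on that interval. Treat $t=0$ separately, and allow a factor $(-1)^t$. Then a single space of dimension $O(\ell\log N)$ approximates every sequence $(\mu^t)_{0\le t<N}$ with $\mu\in[-1,1]$ to this accuracy.

Insert these approximations into (D.1), leave $f$ arbitrary, take real parts and extend symmetrically. This gives a fixed matrix space of dimension $O(N\ell\log N)$ within Frobenius distance $O(N\delta^{-4}3^{-\ell})$ of $\operatorname{Re}(k'k'^\top)$. For a suitable $\ell\lesssim\log(N/\varepsilon)$, its distance from $kk^\top$ is at most $\varepsilon/N$.

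By (3), $X$ is the sum of fewer than $N$ diagonal shifts of $kk^\top$. This linear map has norm at most $N$, so the image of the space approximates every $X$ within $\varepsilon$. Adding the $O(N)$ functions kept in Section 4.1 completes the proof. ∎
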